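\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}
\title{When Can a Biased Monte Carlo Estimator\\ Be Replaced by an Unbiased One?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbiased Monte Carlo estimators are attractive for parallel computing, but the efficient ones rest on couplings or smoothness conditions that are established one problem at a time. This paper shows that, when cost is counted in samples, a good biased algorithm is all that is needed. Consider any bounded functional of an unknown distribution. Suppose that averaging independent runs of a biased algorithm gives error $\epsilon$ with completion time $\epsilon^{-\tau}$ and total cost $\epsilon^{-w}$, uniformly over all distributions, and put
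\[
\Psi=\tau+\max_{k\ge3}\ \min\{w-\tau,(k-2)\tau\}/k .
\]
If $\Psi<2$, we construct an unbiased estimator with total cost $O(\epsilon^{-2})$ and completion time $\epsilon^{-\Psi-o(1)}$. The exponent is optimal, and for $\Psi>2$ an unbiased estimator with bounded variance and expected cost need not exist. In particular, biased methods achieve a polynomial parallel speedup at the Monte Carlo rate if and only if unbiased methods do. The proof rests on a dimension-free inequality that turns bounds on bias into bounds on variance. We give applications to antithetic multilevel estimators and to steady-state simulation.
\end{abstract}

\section{Introduction}

An unbiased estimator can be run on many processors and averaged, and its error keeps falling as processors are added. Most constructions in use go back to the randomized telescoping sum of \citet{mcleish} and \citet{rg}. They include unbiased Multilevel Monte Carlo (MLMC) \citep{bg,bgp,vihola} and unbiased Markov chain Monte Carlo \citep{gr,joa}. A sequence of approximations with small bias is not enough for these methods. They also need a strong error bound, that is, a coupling of successive approximations whose variance decays faster than its cost grows. Such bounds come from special structure, for example differentiability of the target \citep{bgp,st} or contraction of a chain \citep{pp}.

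\citet{wbg} proposed to compare biased and unbiased methods by the total cost and the completion time needed to reach error $\epsilon$. They carried out the comparison for specific algorithms whose strong error bounds are given. Two questions about the underlying estimation problems remain. First, if a problem has a good biased parallel algorithm, must it have an efficient unbiased one? Second, how much slower can the best unbiased algorithm be?

The main contribution of this paper is an answer to both questions for arbitrary functionals of a distribution from which we can sample. Suppose a biased method has the Monte Carlo cost $\epsilon^{-2}$ and completion time $\epsilon^{-\tau}$ for some $\tau<2$. Then an unbiased estimator with bounded variance and bounded expected cost exists. We also find the exact worst-case exponent of its completion time. In the familiar case of bias $O(1/n)$ and variance $O(1/n)$ from $n$ samples, the biased method finishes in time $\epsilon^{-1}$. An unbiased one can always finish in time $\epsilon^{-4/3-o(1)}$, and $4/3$ cannot be lowered. Theorem~\ref{thm:main} gives the exponent for every completion time and every polynomial total cost of the biased method. Cost means the number of samples drawn, as in \citet{wbg} and \citet{bgp}. Our general construction does not have finite expected arithmetic cost; Section~\ref{sec:mlmc} gives a computationally light estimator for $\tau<1$.

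The idea is as follows. The difference of two successive biased estimators has a small mean, but its variance may be large. However, its mean is small under \emph{every} distribution, so the derivatives of the mean with respect to the distribution are small too. These derivatives are the terms of the Hoeffding decomposition. We prove that the first two terms are as small as the bias, up to logarithms and whatever the dimension. Averaging over subsets of a larger sample suppresses the other terms. The third term can be much larger than the bias, and this is the source of the loss in completion time.

The closest earlier results are of three kinds. \citet{halmos} characterized unbiased estimability with a fixed sample size. For functions of the bias of a coin, \citet{np} and \citet{hnp} related the tail of the running time of an exact simulation to polynomial approximation. For general functionals, \citet{bgp} and \citet{st} obtained strong error bounds from Taylor expansions. Taylor expansions also underlie the use of U-statistics to reduce bias, for which see \citet{ck} and its references. We are not aware of an earlier result that derives an efficient unbiased estimator for a general functional from the performance of a biased one alone.

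Section~\ref{sec:cost} states and proves the main theorem. Section~\ref{sec:mlmc} applies the method to the antithetic estimator of \citet{bg}. Section~\ref{sec:mc} gives a version with local assumptions and applies it to Markov chains. Section~\ref{sec:disc} discusses what remains open.

\section{Cost Analysis for General Functionals}\label{sec:cost}

\subsection{Problem Formulation}

Let $\calX$ be a measurable space, and let $\calT$ assign a number $\calT(\mu)\in[-1,1]$ to each probability measure $\mu$ on $\calX$. An algorithm $\calA$ reads independent samples $X_1,X_2,\ldots$ from the unknown $\mu$, and it may use independent auxiliary randomness. It halts at an almost surely finite stopping time $C(\calA)$, its cost, and returns a function of what it has seen. If we average $m$ independent runs $\calA_1,\ldots,\calA_m$, the \emph{total cost} is $m\,\bE C(\calA)$ and the \emph{completion time} is $\bE\max_i C(\calA_i)$. Until Section~\ref{sec:mc}, all bounds are uniform in $\mu$. We write $\lesssim$ for inequality up to a constant factor.

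\begin{definition}
Let $0<\tau<2\le w<\infty$. We call $\calT$ \emph{$(\tau,w)$-estimable} if, for each $\epsilon>0$, there are an algorithm and a number of runs whose average has mean squared error at most $\epsilon^2$, completion time at most $\epsilon^{-\tau-o(1)}$ and total cost at most $\epsilon^{-w-o(1)}$ as $\epsilon\to0$.
\end{definition}

The algorithm may be biased, may have a random cost and may depend on $\epsilon$.

\begin{example}\label{ex:one}
Suppose an estimator based on $n$ samples has bias $O(n^{-\alpha})$ with $\alpha>1/2$. If its variance is at most $n^{-1+o(1)}$, then $\calT$ is $(1/\alpha,2)$-estimable. If its variance is merely bounded, then $\calT$ is $(1/\alpha,2+1/\alpha)$-estimable. The pair $(1,2)$ is the usual rate for averaging plug-in estimators of smooth problems \citep{zdw}.
\end{example}

\begin{example}
Consider MLMC with weak rate $\alpha$, variance rate $\beta$ and sampling cost rate $\gamma<\beta\le2\alpha$ \citep{giles}. The two biased parallel methods of \citet{wbg} have exponents $(\gamma/\alpha,2+\gamma/\alpha)$ and $(\gamma/\alpha,2)$.
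\end{example}

As in \citet{wbg}, an unbiased method is a single algorithm, independent of $\epsilon$, whose output has mean $\calT(\mu)$ for every $\mu$. If its variance is at most $v$, it is run on $m=\lceil v\epsilon^{-2}\rceil$ processors. Its completion time is governed by the moments of its cost. Indeed, for independent copies $C_i$ of a cost $C$ and for $p\ge1$,
\begin{equation}\label{eq:max}
\bE\max_{i\le m}C_i\le(m\,\bE C^p)^{1/p},\qquad
\bE\max_{i\le m}C_i\le T\ \Longrightarrow\ \bP(C>2T)\le\min\{1/2,1/m\}.
\end{equation}
The second statement holds because Markov's inequality gives $\bP(C\le2T)^m\ge1/2$. So a bounded $p$-th moment gives completion time $O(\epsilon^{-2/p})$, and that completion time gives bounded moments of every order below $p$.

\begin{theorem}\label{thm:main}
Let $0<\tau<2\le w<\infty$ and define
\[
\Psi=\Psi(\tau,w)=\tau+\max_{k\in\{3,4,\ldots\}}\frac{\min\{w-\tau,\ (k-2)\tau\}}{k}.
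\]
\begin{itemize}
\item[(a)] Every $(\tau,w)$-estimable functional has an unbiased algorithm with bounded variance and with $\sup_\mu\bE C^p<\infty$ for all $0<p<2/\Psi$. If $\Psi<2$, this algorithm has total cost $O(\epsilon^{-2})$ and completion time at most $\epsilon^{-\Psi-o(1)}$.
\item[(b)] There is a $(\tau,w)$-estimable functional on a countable space for which every unbiased algorithm with bounded variance has $\sup_\mu\bE C^p=\infty$ whenever $p\ge1$ and $p>2/\Psi$. If $\Psi>2$, no such algorithm has bounded expected cost. If $\Psi\le2$, none has completion time $O(\epsilon^{-t})$ with $t<\Psi$.
\end{itemize}
\end{theorem}

We always have $\Psi<2\tau$, so the completion time is at most squared. When $\tau\le1$, a biased method with any polynomial total cost therefore yields an unbiased one with total cost $O(\epsilon^{-2})$. For the estimators with bounded variance in Example~\ref{ex:one}, $\Psi<2$ holds exactly when $\alpha>2/3$. For $w=2$ we have $\Psi\le(2+2\tau)/3<2$, with equality in the first inequality when $\tau\ge1$. Together with \eqref{eq:max}, Example~\ref{ex:one} and Proposition~\ref{prop:normal} below, this gives the following equivalence.

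\begin{corollary}
The following statements are equivalent.
\begin{itemize}
\item $\calT$ is $(\tau,2)$-estimable for some $\tau<2$.
\item There are estimators based on $n$ samples with variance at most $n^{-1+o(1)}$ and bias $O(n^{-\alpha})$ for some $\alpha>1/2$.
\item There is an unbiased algorithm with bounded variance and with $\sup_\mu\bE C^p<\infty$ for some $p>1$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:main} uses the parameters
\begin{equation}\label{eq:par}
\alpha=\frac1\tau,\qquad \kappa=\frac w\tau-1,\qquad
\rho=\max_{k\ge3}\frac{\min\{\kappa,k-2\}}k,\qquad\text{so that}\quad \frac2\Psi=\frac{2\alpha}{1+\rho}.
\end{equation}
Note that $\kappa\ge2\alpha-1>0$.

\subsection{Analysis of biased algorithms}

We first remove the random costs from the biased method.

\begin{prop}\label{prop:normal}
If $\calT$ is $(\tau,w)$-estimable, there are symmetric measurable functions $h_n:\calX^n\to\mathbb R$ such that
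\[
|\bE_\mu h_n-\calT(\mu)|\le n^{-\alpha+o(1)},\qquad \Var_\mu h_n\le n^{\kappa-2\alpha+o(1)},\qquad |h_n|\le n^{O(1)}.
\]
\end{prop}

\begin{proof}
Fix a small $\epsilon$, and let $m$ be the number of runs. Let $T=\epsilon^{-\tau-\delta}$ and $W=\epsilon^{-w-\delta}$ bound the completion time and the total cost, where $0\le\delta=o(1)$. One run has bias at most $\epsilon$ and variance at most $m\epsilon^2$. Abort a run if it asks for more than $2T$ samples. By \eqref{eq:max} and the Cauchy--Schwarz inequality, a run conditioned on finishing has bias at most $3\epsilon$ and variance at most $2m\epsilon^2$.

Put $R=\lceil(w+1)\log_2(1/\epsilon)\rceil$. Perform $J=R\lceil mT/W\rceil$ such runs in sequence. Let $Y$ be the average of the $S$ runs that finish, with $Y=0$ if $S=0$. Since $S$ is binomial with success probability at least $1/2$, we have $\bP(S=0)\le2^{-R}$ and $\bE[S^{-1};S>0]\le2\bE(S+1)^{-1}\le4/J$. Hence
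\[
|\bE Y-\calT(\mu)|\le4\epsilon,\qquad
\bE(Y-\calT(\mu))^2\le9\epsilon^2+8m\epsilon^2/J+2^{-R}\le18\epsilon^{2-w+\tau}.
\]
Each run uses at most $2T$ samples, and at most $\min\{T,W/m\}$ in expectation. The expected total is thus at most $2RT$. By Chernoff's bound, the total exceeds $12RT$ with probability at most $2^{-6R}$. In that event stop and return $0$. Also clip the output to $[-\epsilon^{-w-1},\epsilon^{-w-1}]$. Since $\bE Y^2\lesssim\epsilon^{-w}$, these changes move the mean by $O(\epsilon)$. They add at most $2^{-6R}$ to the mean squared error.

For large $n$ choose $\epsilon=n^{-\alpha+o(1)}$ with $12RT\le n$. Define $h_n$ by averaging the output over the auxiliary randomness and over the orderings of $n$ samples. This keeps the mean and does not increase the variance. For the remaining $n$ take $h_n=0$.
\end{proof}

\subsection{An inequality between bias and variance}

We recall the decomposition of \citet{hoeffding}. For a symmetric $h\in L^2(\mu^{\otimes n})$ and $0\le k\le n$, let
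\[
g_k(x_1,\ldots,x_k)=\int h\ d\big[(\delta_{x_1}-\mu)\otimes\cdots\otimes(\delta_{x_k}-\mu)\otimes\mu^{\otimes(n-k)}\big],\qquad
v_k=\binom nk\|g_k\|^2_{L^2(\mu^{\otimes k})}.
\]
For $M\ge n$, let $U_Mh$ be the average of $h$ over all ordered choices of $n$ distinct samples from $X_1,\ldots,X_M$. It has the same mean as $h$, and
\begin{equation}\label{eq:hoeff}
\Var h=\sum_{k=1}^nv_k,\qquad
\Var U_Mh=\sum_{k=1}^n\binom nk\binom Mk^{-1}v_k\le\sum_{k=1}^n\Big(\frac nM\Big)^kv_k.
\end{equation}

\begin{theorem}\label{thm:key}
For each $k\ge1$ there is a constant $c_k$ with the following property. Let $n\ge k$, and let $h:\calX^n\to[-B,B]$ be symmetric and measurable, with $|\bE_\nu h|\le b$ for every distribution $\nu$, where $b>0$. Let $L\ge2$ be an integer with $2^L\ge\max\{n,B/b\}$. Then, under every $\mu$,
\[
v_k\le L^{c_k}\,n^{\max\{k-2,0\}}\,b^2 .
\]
\end{theorem}

The bound does not depend on $\calX$, and it depends only logarithmically on the size of $h$. The proof reduces each estimate to a statement in one variable. That statement combines Markov's polynomial inequality with the discretization argument of \citet{ez}.

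\begin{lemma}\label{lem:markov}
Let $L\ge1$ be an integer, and let $\phi(s)=\sum_{j\ge0}a_js^j$ with $|a_j|\le2^{L-j}b$. Suppose $|\phi|\le b$ on a subset of $[0,1]$ that comes within $1/(4L^2)$ of every point of $[0,1]$. Then $|a_j|\le4(2L^2)^jb$ for all $j\ge0$. If $a_0=a_1=0$, then also $|\phi(s)|\le9L^4bs^2$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of degree $L$, so that $|\phi(s)-P(s)|\le bs^{L+1}$ on $[0,1]$. In the supremum norm on $[0,1]$, Markov's inequality states that $\|P'\|\le2L^2\|P\|$. Therefore $\|P\|\le2b+\|P\|/2$. It follows that $\|P^{(j)}\|\le4(2L^2)^jb$ for all $j$. This gives the first claim for $j\le L$, and it is immediate for $j>L$. Taylor's theorem gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Write $x\lessapprox y$ if $x\le L^cy$ for a constant $c$ depending only on $k$. Steps 1 to 5 concern Poisson samples, and Step 6 returns to $h$.

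Let $S$ be a finite set. For $\lambda\in[0,\infty)^S$ put $|\lambda|=\sum_x\lambda_x$, and let $N=(N_x)$ have independent Poisson coordinates with means $\lambda_x$. Call $F(\lambda)=\bE H(N)$ \emph{$b$-admissible} if $|H|\le2^Lb$ and $|F(\lambda)|\le b$ for all such $\lambda$. The function $F$ is entire, and $\partial_xF(\lambda)=\bE[H(N+e_x)-H(N)]$. Thus each partial derivative of order $j$ is bounded by $2^{L+j}b$. Write $\partial^jF$ for the array of these derivatives, and $\|\cdot\|_\lambda$, $\langle\cdot,\cdot\rangle_\lambda$ for the norm and inner product of $L^2(\lambda^{\otimes j})$. The Fock space identity for Poisson measures \citep{lp} reads
\begin{equation}\label{eq:fock}
\sum_{j\ge0}\frac{\|\partial^jF(\lambda)\|_\lambda^2}{j!}=\bE H(N)^2\le4^Lb^2.
\end{equation}
We shall prove that every $b$-admissible $F$ satisfies
\begin{equation}\label{eq:poisson}
\|\partial F(\lambda)\|_\lambda+\|\partial^2F(\lambda)\|_\lambda\lessapprox b\qquad\text{whenever }|\lambda|\le2^L.
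\end{equation}

\medskip\noindent\emph{Step 1: partial derivatives.}
Lemma~\ref{lem:markov} applies to $\phi(s)=F(\lambda+se_x/4)$ and gives $|\partial_xF(\lambda)|\le32L^2b$. Hence $\partial_xF$ is $32L^2b$-admissible.

\medskip\noindent\emph{Step 2: random perturbations.}
Let $\xi\ge-1$ be a bounded random function on $S$. Suppose that $\bE\exp(4|\langle\xi,\xi'\rangle_\lambda|)\le64$ for an independent copy $\xi'$. The function $\phi(s)=\bE F((1+s\xi)\lambda)$ is bounded by $b$ on $[0,1]$. By \eqref{eq:fock}, its coefficients satisfy
\[
|a_j|=\frac{|\langle\partial^jF(\lambda),\bE\xi^{\otimes j}\rangle_\lambda|}{j!}
\le2^Lb\Big(\frac{\bE\langle\xi,\xi'\rangle_\lambda^j}{j!}\Big)^{1/2}\le2^{L+3-j}b.
\]
Lemma~\ref{lem:markov} yields
\begin{equation}\label{eq:tilt}
|\langle\partial^jF(\lambda),\bE\xi^{\otimes j}\rangle_\lambda|\lessapprox b,\qquad j\le\max\{k,2\}.
\end{equation}
Any nonrandom $\xi\ge0$ with $\|\xi\|_\lambda=1$ is allowed. Taking the normalized positive and negative parts of $\partial F(\lambda)$ gives $\|\partial F(\lambda)\|_\lambda\lessapprox b$.

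\medskip\noindent\emph{Step 3: positive semidefinite test matrices.}
Let $\Lambda\in[0,\infty)^S$ have support $I$ with $|I|\le2^{cL}$, where $c$ is a constant. Define the matrix $G_{xy}=\sqrt{\Lambda_x\Lambda_y}\,\partial_x\partial_yF(\Lambda)$ on $I\times I$. Its Frobenius norm satisfies $\|G\|_\Fr^2\le2\cdot4^Lb^2$ by \eqref{eq:fock}. We claim that every $K\succeq0$ satisfies
\begin{equation}\label{eq:psd}
|\tr(GK)|\lessapprox b\,\Big(\|K\|_\Fr+\max_{x\in I}K_{xx}/\Lambda_x\Big).
\end{equation}
By scaling, it is enough to prove $|\tr(GK)|\lessapprox b$ when $\|K\|_\Fr\le1/8$ and $K_{xx}\le\Lambda_x/(c'L)$, with $c'$ a large constant. Let $\zeta\sim N(0,K)$, and let $E$ be the event that $|\zeta_x|\le\sqrt{\Lambda_x}$ for all $x\in I$. Then $\bP(E^c)\le2|I|e^{-c'L/2}\le4^{-L}$. Put $\xi_x=\Ind_E\,\zeta_x/\sqrt{\Lambda_x}$ on $I$, and $\xi_x=0$ elsewhere. We have $|\xi|\le1$ and
\[
\bE e^{4|\langle\xi,\xi'\rangle_\Lambda|}\le\bE e^{4|\zeta\cdot\zeta'|}\le2\det(\mathrm{Id}-16K^2)^{-1/2}\le2(3/4)^{-1/2}.
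\]
So \eqref{eq:tilt} gives $|\bE[\zeta^\top G\zeta;E]|\lessapprox b$. Since $\bE(\zeta^\top G\zeta)^2\le3\|G\|_\Fr^2\|K\|_\Fr^2\le4^Lb^2$, the event $E^c$ contributes at most $b$ to $\bE\,\zeta^\top G\zeta=\tr(GK)$. This proves \eqref{eq:psd}.

\medskip\noindent\emph{Step 4: passing to larger atoms.}
The diagonal term in \eqref{eq:psd} is too large when the atoms of the intensity are small. We therefore replace $\lambda$ by a random intensity with larger atoms.

Fix $\lambda$ with $|\lambda|\le2^L$. It suffices to prove $|\langle\partial^2F(\lambda),f\rangle_\lambda|\lessapprox b$ for every symmetric $f$ on $S^2$ with
\[
|f|\le1,\qquad \max_x\|f(x,\cdot)\|_\lambda\le1,\qquad\|f\|_\lambda\le1.
\]
Indeed, by Steps 1 and 2, the entries and row norms of $\partial^2F(\lambda)$ are bounded by some $b'\lessapprox b$. Either $\|\partial^2F(\lambda)\|_\lambda\le b'$, or we may take $f=\partial^2F(\lambda)/\|\partial^2F(\lambda)\|_\lambda$.

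Set $\theta_x=\max\{\|f(x,\cdot)\|_\lambda^2,2^{-L}\}$. Then $\theta_x\le1$ and $\sum_x\theta_x\lambda_x\le2$. For $t>0$ take independent variables
\[
P_x\sim\mathrm{Poisson}\big(\lambda_x/(t\theta_x)\big),\qquad\Lambda_x=t\theta_xP_x.
\]
Define $Q(\nu)=\langle\partial^2F(\nu),f\rangle_\nu$ and $\phi(t)=\bE Q(\Lambda)$. Our goal is to bound $Q(\lambda)$.

By the product rule, each partial derivative of $Q$ of order $j$ at $\lambda$ is at most $2^{L+j+2}b(|\lambda|+j)^2\lesssim8^L3^jb$ in absolute value. Taylor expansion over multi-indices $\gamma$ gives the absolutely convergent series
\[
\phi(t)=\sum_\gamma\frac{\partial^\gamma Q(\lambda)}{\gamma!}\,\bE(\Lambda-\lambda)^\gamma.
\]
The $j$-th cumulant of $\Lambda_x$ is $\lambda_x(t\theta_x)^{j-1}$. Hence each $\bE(\Lambda-\lambda)^\gamma$ is a polynomial in $t$ with nonnegative coefficients, and it vanishes at $t=0$ unless $\gamma=0$. It follows that $\phi(t)=\sum_ja_jt^j$ on $(0,2]$ with $a_0=Q(\lambda)$, and
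\[
\sum_j|a_j|2^j\lesssim8^Lb\ \bE_{t=2}\,e^{3\sum_x(\Lambda_x-\lambda_x)}
=8^Lb\,\exp\Big(\sum_x\frac{\lambda_x}{2\theta_x}\big(e^{6\theta_x}-1-6\theta_x\big)\Big)\lesssim8^Lb.
\]
Thus $|a_j|\le2^{L'-j}b$ for an integer $L'\lesssim L$. By Lemma~\ref{lem:markov} with $j=0$, it remains to prove that $|\phi(t)|\lessapprox b$ for $1/(4L'^2)\le t\le1$. In this range $1/t\lesssim L^2$.

\medskip\noindent\emph{Step 5: the bound at the random intensity.}
Let $I$ be the support of $\Lambda$, and let $\Theta=\diag(\theta_x)_{x\in I}$. Then
\begin{equation}\label{eq:mom}
\bE\|f\|_\Lambda^2\le\|f\|_\lambda^2+t\sum_x\theta_x\lambda_x\le3,\qquad
\bE\|\Theta\|_\Fr^2\le\sum_x\theta_x^2\,\bE P_x\le2/t.
\end{equation}
Define
\[
Z_x=\sum_y\frac{f(x,y)^2\Lambda_y}{\max\{\theta_x,\theta_y\}}.
\]
This is a combination of the $P_y$ with coefficients in $[0,1]$, and $\bE Z_x\le1$. Therefore $\bE e^{Z_x}\le e^{e-1}$ and $\bE[P_xe^{Z_x}]\le e^e\,\bE P_x$. Also $\sum_x\bE P_x\le4^L/t$. For a large constant $c$, the event $\Omega=\{\sum_xP_xe^{Z_x}\le2^{cL}\}$ thus has probability at least $1-4^{-L}$. Since $|Q(\Lambda)|\le2^{L+1}b\|f\|_\Lambda$ by \eqref{eq:fock}, its complement contributes $O(b)$ to $\phi(t)$.

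On $\Omega$ we have $|I|\le2^{cL}$ and $Z_x\le cL$ for $x\in I$. Write the matrix $(\sqrt{\Lambda_x\Lambda_y}f(x,y))_{x,y\in I}$ as $T+T^\top$. Here $T$ keeps the entries with $\theta_x>\theta_y$, halves those with $\theta_x=\theta_y$, and is zero elsewhere. Put
\[
R=(TT^\top)^{1/2}+\Theta,\qquad R'=T^\top R^{-1}T,\qquad K_\pm=R+R'\pm(T+T^\top).
\]
Then $K_\pm=(R^{1/2}\pm R^{-1/2}T)^\top(R^{1/2}\pm R^{-1/2}T)$, so $0\preceq K_\pm\preceq2(R+R')$. From $R\succ(TT^\top)^{1/2}$ and the singular value decomposition we get $R'\preceq(T^\top T)^{1/2}$. Hence
\[
\|R+R'\|_\Fr\le2\|T\|_\Fr+\|\Theta\|_\Fr\le2\|f\|_\Lambda+\|\Theta\|_\Fr.
\]
For the diagonal entries we use $R'\preceq T^\top\Theta^{-1}T$, the bound $(TT^\top)_{xx}\le\Lambda_x\theta_xZ_x$, and $\theta_x\le\Lambda_x/t$ on $I$. These give
\[
R_{xx}\le\sqrt{(TT^\top)_{xx}}+\theta_x\le\Lambda_x\big(\sqrt{Z_x/t}+1/t\big),\qquad
R'_{xx}\le\sum_yT_{yx}^2/\theta_y\le\Lambda_xZ_x.
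\]
Now $Q(\Lambda)=\frac12\tr\big(G(K_+-K_-)\big)$. So \eqref{eq:psd} shows that $|Q(\Lambda)|\lessapprox b(1+\|f\|_\Lambda+\|\Theta\|_\Fr)$ on $\Omega$. By \eqref{eq:mom}, $|\phi(t)|\lessapprox b$. This completes the proof of \eqref{eq:poisson}.

\medskip\noindent\emph{Step 6: a fixed number of samples.}
Suppose first that $\mu$ is supported on a finite set $S$. Let $H(N)$ be the average of $h$ over all choices of $n$ of the points counted by $N$, and let $H(N)=0$ if there are fewer than $n$ points. Then
\[
F(\lambda)=\bP\big(\mathrm{Poisson}(|\lambda|)\ge n\big)\ \bE_{\lambda/|\lambda|}h
\]
is $b$-admissible. Differentiate $F$ at $\lambda=n\mu$ in the directions $e_{x_1}-\mu,\ldots,e_{x_k}-\mu$, which preserve $|\lambda|$. The result is
\[
\bP\big(\mathrm{Poisson}(n)\ge n\big)\,\frac{n(n-1)\cdots(n-k+1)}{n^k}\,g_k(x_1,\ldots,x_k).
\]
The factor in front of $g_k$ is at least $k!/(2k^k)$. The same array is obtained by centering each argument of $\partial^kF(\lambda)$ under $\mu$, which is an orthogonal projection. Hence $v_k\lesssim\|\partial^kF(\lambda)\|_\lambda^2$. For $k\le2$ the theorem follows from \eqref{eq:poisson}. For $k\ge3$, Step 1 lets us apply \eqref{eq:poisson} to derivatives of $F$:
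\[
\|\partial^kF(\lambda)\|_\lambda^2=\sum_{x_3,\ldots,x_k}\lambda_{x_3}\cdots\lambda_{x_k}\,
\|\partial^2(\partial_{x_3}\cdots\partial_{x_k}F)(\lambda)\|_\lambda^2\lessapprox n^{k-2}b^2.
\]
Finally, as a function of $\mu$, $v_k$ is the integral of a fixed bounded function against $\mu^{\otimes2n}$. So $v_k(\mu)=\lim_M\bE\,v_k(\hat\mu_M)$, where $\hat\mu_M$ is the empirical measure of $M$ samples. The bound therefore holds for every $\mu$.
\end{proof}

\subsection{Analysis of unbiased algorithms}

Our estimator is the single-term estimator of \citet{rg}. Its level differences are formed by averaging both biased estimators over subsets of one larger sample.

\begin{algorithm}[ht]
\caption{Debiasing by subsampling}\label{alg:main}
\textbf{Input:} estimators $h_n$, sample sizes $M_l\ge2^l$, and a positive probability mass function $(p_l)_{l\ge0}$.
\begin{enumerate}
\item Draw a level $l$ with probability $p_l$, and then draw $X_1,\ldots,X_{M_l}$.
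\item Compute $\Delta_l=U_{M_l}h_{2^l}-U_{M_l}h_{2^{l-1}}$, omitting the second term if $l=0$.
\end{enumerate}
\textbf{Return:} $\Delta_l/p_l$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $h_n$ from Proposition~\ref{prop:normal}, and write $n=2^l$. Define the symmetric kernels
\begin{equation}\label{eq:kernels}
d_0=h_1,\qquad d_l=h_n-U_nh_{n/2}\quad(l\ge1).
\end{equation}
Then $\Delta_l=U_{M_l}d_l$ and $\sum_l\bE_\mu d_l=\calT(\mu)$. The kernel $d_l$ is bounded by $n^{O(1)}$. Its mean is at most $b=n^{-\alpha+o(1)}$ in absolute value, and its variance is at most $n^{\kappa-2\alpha+o(1)}$. For each fixed $k$, Theorem~\ref{thm:key} with $L=O(l)$ and the definition of $\rho$ give
\[
v_k\le n^{-2\alpha+o(1)}\min\{n^\kappa,n^{\max\{k-2,0\}}\}\le n^{-2\alpha+\rho k+o(1)}.
\]
Choose $M_l=\lceil n^{1+\rho}\rceil$. In \eqref{eq:hoeff}, use the last bound for the finitely many $k\le\kappa/\rho$. The other terms sum to at most $n^{-\kappa}\Var d_l$. We obtain
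\[
\sup_\mu\bE\Delta_l^2\le s_l,\qquad\text{where }s_l=2^{-2\alpha l+o(l)}.
\]
Let $p_l$ be proportional to $(l+1)^2s_l$. The second moment of the output is at most $\sum_ls_l/p_l<\infty$, and its mean is $\calT(\mu)$. The $p$-th moment of the cost is $\sum_lp_lM_l^p$, which is finite when $p(1+\rho)<2\alpha$. The remaining claims follow from \eqref{eq:max} and \eqref{eq:par}.
\end{proof}

\subsection{A matching lower bound}

The hard functional is built from a random $k$-linear form, evaluated at $k$ sign vectors of length $d$. A sample reveals one sign. About $\sqrt d$ samples give an unbiased but noisy estimate of the form, whereas about $d^{1-1/k}$ samples are needed to tell a large value from a typical one. The exponent $1-1/k$ is familiar from the Forrelation problem in query complexity \citep{aa,bs}. Our argument is a direct comparison of two mixtures, in the tradition of \citet{is}.

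Fix a $k$ that attains the maximum in \eqref{eq:par}, and put $\kappa'=\min\{\kappa,k-2\}$, so that $\rho=\kappa'/k$. If $\kappa\ge k-1$, then $k+1$ would give a larger value. Therefore
\begin{equation}\label{eq:k}
k>\kappa+1\ge2\alpha,\qquad \kappa'+\tfrac12>\alpha.
\end{equation}
For the last inequality, use $\kappa+\frac12\ge2\alpha-\frac12>\alpha$ and $k-\frac32\ge k/2>\alpha$. For each $l\ge1$ set
\[
n=2^l,\qquad r=\lceil n^{\kappa'/(k-2)}\rceil\le n,\qquad d=r^2,\qquad s_*=d^{1-1/k}.
\]
We suppress the dependence on $l$. Constants below do not depend on $l$.

Let $J$ be a $k$-linear form on $(\mathbb R^d)^k$, with slices $J_i=J(\cdot,\ldots,\cdot,e_i)$. Let $\|J\|$ be its maximum over Euclidean unit vectors. A \emph{site} is an element of $\{1,\ldots,k\}\times\{1,\ldots,d\}$. A configuration $\sigma=(\sigma^1,\ldots,\sigma^k)$ assigns a sign to each site, and it determines the unit vector $\omega=d^{-(k-1)/2}\sigma^1\otimes\cdots\otimes\sigma^{k-1}$. Let $\Pi_0$ be the uniform law of $\sigma$. Let $\Pi_1$ have density
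\[
\prod_{i=1}^d\big(1+\sigma_i^k\sin\langle J_i,\omega\rangle\big)
\]
with respect to $\Pi_0$. An \emph{observation} is a pair $(z,\sigma_z)$ with $z$ a uniform site. Under $\bP_i$, draw $\sigma\sim\Pi_i$ once and then draw observations independently. Let $R_s$ be the likelihood ratio of $\bP_1$ to $\bP_0$ for the first $s$ observations.

\begin{lemma}\label{lem:tensor}
The forms $J$ can be chosen so that the following hold.
\begin{itemize}
\item[(i)] $\|J\|\lesssim r$, and every entry of $J$ has square $\lesssim l$.
\item[(ii)] $\bE_{\Pi_1}J(\sigma^1,\ldots,\sigma^k)\ge r^{k+1}/2$ for all large $l$.
\item[(iii)] For each integer $q\ge3$ and all powers of two $s\le s_*$, we have $\|R_s-1\|_{L^q(\bP_0)}\lesssim l\,(s/s_*)^{k/2}$, with a constant depending on $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Give $J$ independent standard normal entries. We show that each property fails with probabilities summable in $l$. The Borel--Cantelli lemma then finishes the proof. Note that $d$ grows geometrically in $l$.

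For (i), $\|J\|$ is at most twice the maximum of $|J|$ over a product of $1/(2k)$-nets of the sphere, each of size at most $(5k)^d$. Union bounds over this product and over the entries give failure probability $O(1/d)$.

For (ii), the expectation equals $r^{k-1}\sum_{i=1}^d\bE_\omega[\langle J_i,\omega\rangle\sin\langle J_i,\omega\rangle]$. The summands are independent, with mean $e^{-1/2}>1/2$ and variance at most $1$. Chebyshev's inequality gives failure probability $O(1/d)$.

For (iii), fix the observations, which are independent of $J$ under $\bP_0$. Let $I$ be the set of revealed coordinates of $\sigma^k$. Then
\[
R_s=\bE_\omega\prod_{i\in I}\big(1+\sigma_i^k\sin\langle J_i,\omega\rangle\big),
\]
where the unrevealed signs are uniform. Let $W_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $R_s$, viewed as a function of $J$. The mean of $R_s$ is $1$. Standard normals with correlation $c$ satisfy $\bE\sin G\sin G'=e^{-1}\sinh c$. Evaluating $R_s$ at two $\eta$-correlated copies of $J$ therefore gives
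\[
\sum_{j\ge0}\eta^jW_j=\bE\big(1+e^{-1}\sinh(\eta\Gamma)\big)^{|I|},\qquad\Gamma=\langle\omega,\omega'\rangle,
\]
where $\omega,\omega'$ come from independent completions of the revealed signs. The right side is entire in $\eta$, so the identity holds for all $\eta$.

We have $\Gamma=\prod_{j<k}(s_j/d+\beta_j)$. Here $s_j\le s$ counts the revealed coordinates of $\sigma^j$, and the $d\beta_j$ are independent sums of $d-s_j$ uniform signs. In particular, all moments of $\Gamma$ are nonnegative. Gaussian hypercontractivity \citep{nelson}, followed by a comparison of Taylor coefficients, gives
\[
\big(\bE_J|R_s-1|^q\big)^{2/q}\le\sum_{j\ge1}(q-1)^jW_j\le\bE e^{qs\Gamma}-1.
\]
Now $\bE\Gamma\le(s/d)^{k-1}$ and $(\bE\Gamma^4)^{1/2}\lesssim(s/d)^{2k-2}+d^{1-k}$. Since $k\ge3$, $|\beta_j|\le1$ and $s\le s_*$, we also have $s|\Gamma|\lesssim1+d^{-1/k}\sum_jd\beta_j^2$. Each $\sqrt d\,\beta_j$ is sub-Gaussian, so $\bE e^{2qs|\Gamma|}\lesssim1$. The inequality $e^y-1\le y+y^2e^{|y|}$ then shows that
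\[
\bE e^{qs\Gamma}-1\lesssim\frac{s^k}{d^{k-1}}+\frac{s^{2k}}{d^{2k-2}}+\frac{s^2}{d^{k-1}}\lesssim(s/s_*)^k.
\]
Average the resulting bound on $\bE_J|R_s-1|^q$ over the observations. Markov's inequality and a union bound over the $O(l)$ values of $s$ give failure probability $O(l^{1-q})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{The functional.} Let $S_l$ be the set of pairs $(z,\pm1)$ at level $l$. Let $\calX$ be the disjoint union of the $S_l$ and one further point $*$. Given $\mu$, draw $\mathrm{Poisson}(n)$ samples. The counts $N_{z,\pm}$ of the points of $S_l$ are independent and Poisson, with means $\lambda_{z,\pm}=n\mu(z,\pm1)$. Put $Y_z=N_{z,+}-N_{z,-}$ and
\[
H=J(Y^1,\ldots,Y^k)\,\Ind_E,\qquad E=\{N_{z,+}+N_{z,-}\le1\text{ for every site }z\}.
\]
Let $\hat D_l$ be $H/r$ times the indicator that a further $\mathrm{Poisson}(n/r)$ samples all miss $S_l$. Its mean is $D_l(\mu)=r^{-1}e^{-|\lambda|/r}\,\bE H$.

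Write $\lambda_z=\lambda_{z,+}+\lambda_{z,-}$, $u_z=\lambda_z/(1+\lambda_z)$ and $y_z=(\lambda_{z,+}-\lambda_{z,-})/(1+\lambda_z)$. Given $E$, the $Y_z$ are independent, with means $y_z$ and second moments $u_z$. Also $|y_z|\le u_z$, and
\[
\bP(E)=\prod_ze^{-\lambda_z}(1+\lambda_z)\le e^{-\|u\|_2^2/2}.
\]
Hence $|\bE H|\le e^{-\|u\|_2^2/2}\,\|J\|\,\|u\|_2^k\lesssim r$.

Given $E$, the second moment matrix of $Y^j$ is at most $y^j(y^j)^\top+\diag(u^j)$. Expand the tensor product of these $k$ bounds and apply it to $J$. The term with $k$ diagonal factors is $\lesssim l|\lambda|^k$. The term with none is at most $\|J\|^2\|u\|_2^{2k}$. In a term with $j$ diagonal factors, $1\le j\le k-1$, bound one of them by the identity. That term is then at most $|\lambda|^{j-1}\|J\|^2\|u\|_2^{2(k-j)}$. Multiplying by $\bP(E)$ gives $\bE H^2\lesssim l(r+|\lambda|)^k$. Thus, for every $\mu$,
\begin{equation}\label{eq:block}
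|D_l(\mu)|\lesssim1,\qquad\bE\hat D_l^2=r^{-2}e^{-|\lambda|/r}\,\bE H^2\lesssim l\,r^{k-2}\lesssim l\,2^{\kappa'l}.
\end{equation}
Define $\calT=c\sum_{l\ge1}l^{-3}2^{-\alpha l}D_l$, with $c>0$ chosen so that $|\calT|\le1$.

\medskip\noindent\emph{A biased algorithm.}
Choose $\bar n=2^{\bar l}\asymp\epsilon^{-\tau}$ so that the terms with $l>\bar l$ sum to at most $\epsilon/2$ in absolute value. For each $l\le\bar l$, one run estimates $D_l$ by the average of $\lceil l^{-2}2^{\bar l-l}\rceil$ independent copies of $\hat D_l$. The cost of the run is Poisson with mean $O(\bar n)$. By \eqref{eq:block}, its variance is
\[
\lesssim\bar n^{-1}\sum_{l\le\bar l}l^{-3}2^{(\kappa+1-2\alpha)l}\lesssim\bar n^{\kappa-2\alpha}.
\]
So $O(\bar n^\kappa)$ processors suffice. The completion time is $O(\epsilon^{-\tau})$ and the total cost is $O(\epsilon^{-w})$.

\medskip\noindent\emph{Unbiased algorithms.}
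Fix a large $l$ and put $a=r/n$. A sample from $\mu_\sigma$ is an observation of $\sigma$ with probability $a$, and it is $*$ otherwise. Under $\mu_\sigma$ the terms of $\calT$ at other levels vanish. At level $l$ we have $|\lambda|=r$, $\lambda_z=1/(kr)$ and $y_z=\sigma_z/(1+kr)$. The probability $\bP(E)$ does not depend on $\sigma$ and is at least $e^{-1/(2k)}$. Since $J(\sigma^1,\ldots,\sigma^k)$ has mean zero under $\Pi_0$, Lemma~\ref{lem:tensor}(ii) shows that the output $Z$ of an unbiased algorithm satisfies
\begin{equation}\label{eq:gap}
\bE_1Z-\bE_0Z\gtrsim l^{-3}n^{-\alpha}.
\end{equation}
Here $\bE_i$ refers to sampling from $\mu_\sigma$ with $\sigma\sim\Pi_i$.

Suppose that $\bE Z^2$ and $\bE C^p$ are bounded, where $p\ge1$ and $p(1+\rho)>2\alpha$. By \eqref{eq:k} we may assume $p\le k$. Let $V$ be the number of observations that the algorithm reads. Under either mixture, Wald's identity gives $\bP(V\ge1)\le a\,\bE C\lesssim a$. For $l^2\le s\le s_*$, Chernoff's bound gives
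\[
\bP(V>s/2)\le\bP\big(C>s/(12a)\big)+2^{-s/2}\lesssim(a/s)^p.
\]

The positions of the symbols $*$ and the auxiliary randomness have the same law under both mixtures. They are independent of the sequence of observations. Given them, $Z\Ind\{s/2<V\le s\}$ is a function of the first $s$ observations. The event $V=0$ therefore contributes nothing to \eqref{eq:gap}. Let $\eta=1/2-1/q$. H\"older's inequality and Lemma~\ref{lem:tensor}(iii) give
\[
|\bE_1Z-\bE_0Z|\lesssim\sum_s\bP_0(V>s/2)^\eta\ l\,(s/s_*)^{k/2}+\sum_{i=0,1}\bP_i(V>s_*/2)^{1/2},
\]
where $s$ runs over the powers of two in $[1,s_*]$. A term with $s<l^2$ is at most $n^{o(1)}a^\eta r^{1-k}\le n^{-\eta-\kappa'+o(1)}$. Because $p\eta\le k/2$, every other term is $\lesssim l\,(a/s_*)^{p\eta}$. Finally, $s_*/a=nr^{1-2/k}\ge n^{1+\rho}$. Comparing with \eqref{eq:gap}, we find
\[
n^{-\alpha}\le n^{o(1)}\big(n^{-\eta-\kappa'}+n^{-(1+\rho)p\eta}\big).
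\]
For large $q$, both $\eta+\kappa'$ and $(1+\rho)p\eta$ exceed $\alpha$, by \eqref{eq:k} and the choice of $p$. Letting $l\to\infty$ gives a contradiction. The claim about completion time follows from \eqref{eq:max}.
\end{proof}

\subsection{A remark on finite sample spaces}

The gap between $\tau$ and $\Psi$ requires an infinite sample space. By \eqref{eq:tilt}, we have $|\langle\partial^kF(\lambda),\xi^{\otimes k}\rangle_\lambda|\lessapprox b\|\xi\|_\lambda^k$ for all $\xi\ge0$. The polarization identity needs only sums of the vectors involved, so it gives $\sqrt{\lambda_{x_1}\cdots\lambda_{x_k}}\,|\partial_{x_1}\cdots\partial_{x_k}F(\lambda)|\lessapprox b$. For finite $\calX$ we conclude that $v_k\lessapprox|\calX|^kb^2$. The proof of Theorem~\ref{thm:main}(a) then works with any $\rho>0$. So for each $t>\tau$ there is an unbiased algorithm with total cost $O(\epsilon^{-2})$ and completion time $O(\epsilon^{-t})$.

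\section{Applications to Multilevel Monte Carlo}\label{sec:mlmc}

\subsection{The antithetic estimator}

In many applications $\calT$ is easy to evaluate at an empirical measure. Let $\hat\mu'_M$ and $\hat\mu''_M$ be the empirical measures of two independent samples of size $M$. The estimator of \citet{bg} and \citet{bgp} is built from the antithetic difference
\[
A_M(\calT)=\calT\Big(\frac{\hat\mu'_M+\hat\mu''_M}2\Big)-\frac{\calT(\hat\mu'_M)+\calT(\hat\mu''_M)}2 .
\]
It returns $\calT(\delta_{X_1})+A_{2^j}(\calT)/p_j$ with probability $p_j$. \citet{st} proved that $A_M(\calT)$ has variance $O(M^{-2})$ when $\calT$ has four suitably controlled functional derivatives. The next result replaces differentiability by the existence of a biased algorithm. The user does not need to know that algorithm. The proof treats an expectation as a polynomial in $1/M$, a device used in other settings by \citet{as} and \citet{cgtv}.

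\begin{theorem}\label{thm:anti}
If $\calT$ is $(\tau,w)$-estimable for some $w$, then
\[
\sup_\mu\bE A_M(\calT)^2\le M^{-\min\{1/\tau,2\}+o(1)}.
\]
If $\tau<1$ and $p_j\propto2^{-\beta j}$ with $1<\beta<\min\{1/\tau,2\}$, the antithetic estimator is unbiased, with bounded variance and finite expected cost.
\end{theorem}

\begin{proof}
Write $\calT=\sum_l\calT_l$, where $\calT_l(\mu)=\bE_\mu d_l$ with $d_l$ as in \eqref{eq:kernels}. Put $n=2^l$, so that $|\calT_l|\le b=n^{-\alpha+o(1)}$ and $|d_l|\le B=n^{O(1)}$.

The square $A_M(\calT_l)^2$ is a linear combination of integrals of functions bounded by $B^2$ against $(\hat\mu'_M)^{\otimes i}\otimes(\hat\mu''_M)^{\otimes(2n-i)}$. The absolute values of the coefficients sum to at most $4$. Compute the expectation of each integral by summing over the patterns of repeated sample indices. Let $t=1/M$. After $j$ distinct indices of one sample have appeared, the next index repeats each of them with probability $t$ and is new with probability $1-jt$. So the probability of each pattern is a polynomial in $t$. Replacing each factor $1-jt$ by $1+jt$ and summing over patterns gives at most $\prod_{j<2n}(1+2jt)\le e^{4n^2t}$. Consequently
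\[
\bE A_M(\calT_l)^2=\phi(8n^2/M),\qquad\phi(s)=\sum_ja_js^j,\qquad\sum_j|a_j|2^j\le4eB^2.
\]

In the expansion $\calT_l(\nu)=\sum_k\binom nk\int g_k\,d\nu^{\otimes k}$, the terms with $k\le1$ cancel from $A_M(\calT_l)$. The others give degenerate V-statistics of order at least two with bounded kernels, whose second moments are $O(M^{-2})$ for fixed $l$. Hence $a_0=a_1=0$.

We have $|\phi|\le4b^2$ at the points $8n^2/M$ with $M\ge8n^2$. These points come within $1/(8n^2)$ of every point of $[0,1]$. For large $l$, Lemma~\ref{lem:markov} therefore applies with $L=O(l)$. Together with the trivial bound $|A_M(\calT_l)|\le2b$, it gives
\[
\|A_M(\calT_l)\|_2\le2^{-\alpha l+o(l)}\min\{1,4^l/M\}.
\]
For the finitely many other $l$, the bound on the coefficients gives $\|A_M(\calT_l)\|_2\lesssim1/M$. Summing over $l$ proves the first claim. Dominated convergence gives $\bE\calT(\hat\mu_M)\to\calT(\mu)$, so the expected differences telescope to the target. The variance is bounded because $\sum_j\sup_\mu\bE A_{2^j}(\calT)^2/p_j<\infty$, and the expected cost is finite because $\beta>1$.
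\end{proof}

The threshold $\tau=1$ cannot be raised for this estimator. For $1/2<\alpha<1$ and $\calX=[0,1]$, take
\[
\calT(\mu)=c\sum_l2^{-\alpha l}\,\bP_\mu(X_1,\ldots,X_{2^l}\text{ are distinct}).
\]
Sampling term $l$ with probability proportional to $(l+1)^22^{-2\alpha l}$ shows that $\calT$ is $(1/\alpha,2)$-estimable. At the uniform distribution, the terms with $2^l\ge\sqrt M$ give $\calT(\mu)-\bE\calT(\hat\mu_M)\gtrsim M^{-\alpha/2}$. If the antithetic estimator had finite variance and finite expected cost, Cauchy--Schwarz would give $\sum_j2^{j/2}|\bE A_{2^j}(\calT)|<\infty$. This bias would then be $O(M^{-1/2})$ along powers of two, a contradiction.

\subsection{Remarks on implementation}

\begin{itemize}
\item \emph{Arithmetic cost.} The antithetic estimator evaluates $\calT$ four times. Under the conditions of Theorem~\ref{thm:anti}, its expected arithmetic cost is finite if an evaluation on $M$ points takes $M^{1+o(1)}$ operations. Algorithm~\ref{alg:main} is heavier. Its U-statistics can be replaced by averages over $\lceil n^\kappa\rceil$ random subsamples, which adds only $n^{-2\alpha+o(1)}$ to $\bE\Delta_l^2$. Each level then takes polynomially many evaluations of the biased estimators, but the expected arithmetic cost is in general infinite.
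\item \emph{Knowledge of the parameters.} Given the estimators $h_n$, Algorithm~\ref{alg:main} can be run with $p_l\propto2^{-(2\alpha-\delta)l}$ for a small $\delta>0$. This choice needs only the exponents, and it loses arbitrarily little in the exponent of the completion time.
\item \emph{Scope.} The cost model is informative when the input law is unknown or expensive to sample. It does not measure the work of discretizing a differential equation driven by known noise.
\end{itemize}

\section{Applications to Markov Chains}\label{sec:mc}

\subsection{Debiasing under local assumptions}

A recursion may be stable for some input laws and unstable for others, so bounds over all distributions may fail. The existence of an unbiased estimator needs much less. Let $\calT$ be a possibly unbounded functional on some set of distributions, let $h_n$ be estimators based on $n$ samples, and fix $\alpha>1/2$. Write $\chi^2(\nu\|\mu)=\Var_\mu(d\nu/d\mu)$ for $\nu\ll\mu$. Call $\mu$ \emph{regular} if there are $K,\delta>0$, which may depend on $\mu$, such that for all $n$
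\[
\Var_\mu h_n\le K/n,\qquad\text{and}\qquad|\bE_\nu h_n-\calT(\nu)|\le Kn^{-\alpha}\ \text{ whenever }\chi^2(\nu\|\mu)\le\delta/n.
\]
In particular, $\calT$ must be defined at these $\nu$.

\begin{theorem}\label{thm:local}
Run Algorithm~\ref{alg:main} with $M_l=\lceil2^{(\alpha+1/2)l}\rceil$ and $p_l\propto(l+1)^62^{-2\alpha l}$. At every regular $\mu$ it is unbiased with finite variance. Its cost has finite moments of all orders below $4\alpha/(2\alpha+1)$, which exceeds $1$.

Moreover, for large $n=2^j$ there is an estimator that is exactly unbiased at every regular $\mu$, equals $h_n$ with probability $1-o(1)$, uses $n+o(n)$ samples in expectation, and has variance $\Var_\mu h_n+o(1/n)$.
\end{theorem}

\begin{proof}
We may symmetrize the $h_n$ and assume $\delta\le1/4$. Fix a regular $\mu$; constants may depend on it. Let $l\ge1$ and $n=2^l$. The kernel $d_l$ of \eqref{eq:kernels} has variance $v\lesssim1/n$. Also $|\bE_\nu d_l|\le b$ whenever $\chi^2(\nu\|\mu)\le\delta/n$, where $b=K(1+2^\alpha)n^{-\alpha}$.

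Let $g$ be the positive or the negative part of the first Hoeffding kernel $g_1$ of $d_l$. If $g\ne0$, put $\xi=\sqrt{\delta/n}\,(g-\bE_\mu g)/\|g\|_\mu$. Then $\xi\ge-1$, $\bE_\mu\xi=0$ and $\|\xi\|_\mu^2\le\delta/n$. So the polynomial
\[
\phi(s)=\bE_{(1+s\xi)\mu}d_l=\sum_{k=0}^n\binom nk\langle g_k,\xi^{\otimes k}\rangle_\mu\,s^k
\]
is bounded by $b$ on $[0,1]$. For $k\ge1$, its $k$-th coefficient is at most $\sqrt v\,2^{-k}$ in absolute value. Lemma~\ref{lem:markov} with $L=O(l)$ gives $\sqrt{\delta n}\,\|g\|_\mu=|\phi'(0)|\lesssim l^2b$. Thus $v_1\lesssim l^4b^2$, and \eqref{eq:hoeff} yields
\[
\bE\Delta_l^2\le b^2+v_1+(n/M_l)^2v\lesssim l^42^{-2\alpha l}.
\]
The first part follows as in the proof of Theorem~\ref{thm:main}(a).

For the second part fix $\gamma\in(\alpha+\frac12,2\alpha)$, and let $q_l=2^{j-\gamma l}$ for $l>j$. Then $\sum_lq_l=o(1)$. Add to $h_{2^j}$ an independent correction, equal to $\Delta_l/q_l$ with probability $q_l$ and to zero otherwise. The correction cancels the bias. Its expected cost is $\sum_lq_lM_l=o(2^j)$, and its second moment is $\sum_l\bE\Delta_l^2/q_l=o(2^{-j})$.
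\end{proof}

\subsection{Steady-state means}

Consider a recursion $\Phi_t=\psi(\Phi_{t-1},X_t)$ with a fixed initial state and independent inputs $X_t\sim\mu$. Let $P_\mu$ be its transition kernel, and let $\calT(\mu)$ be the stationary mean of a bounded function $f$. Let $h_n$ be the average of $f(\Phi_t)$ over $n/2<t\le n$.

\begin{corollary}
Fix any $\alpha>1/2$. For every $\mu$ under which the chain is uniformly ergodic, the algorithm of Theorem~\ref{thm:local} is unbiased for $\calT(\mu)$, has finite variance, and draws a finite expected number of inputs.
\end{corollary}

\begin{proof}
Choose $t_0$ with $\sup_{y,y'}\|P_\mu^{t_0}(y,\cdot)-P_\mu^{t_0}(y',\cdot)\|_{\mathrm{TV}}<1$. If $\chi^2(\nu\|\mu)\le\delta$, replacing $\mu$ by $\nu$ increases this supremum by at most $t_0\sqrt\delta$. For small $\delta$, these chains therefore share a geometric rate of convergence. So the bias of $h_n$ is exponentially small uniformly in $\nu$, and $\Var_\mu h_n=O(1/n)$. Thus $\mu$ is regular.
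\end{proof}

The algorithm needs no meeting time, regeneration structure or bound on the mixing time. It does replay the inputs in many orders, so the corollary bounds the number of inputs and not the number of transitions computed.

\section{Discussion}\label{sec:disc}

When cost is counted in samples, the performance of the biased method decides whether an efficient unbiased method is guaranteed to exist. It also fixes the worst-case exponent of the unbiased completion time. That exponent is less than twice the biased one, and on a finite sample space it can be made arbitrarily close to the biased one.

Three questions remain. Our bounds determine exponents only, so logarithmic factors and the existence problem on the boundary $\Psi=2$ are open. The lower bound concerns a single unbiased algorithm used for all $\epsilon$, which is the setting of \citet{wbg}; unbiased algorithms tuned to $\epsilon$ may finish sooner. Finally, for $1\le\tau<2$ it would be useful to know which additional assumptions make the arithmetic cost finite in expectation as well.

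\end{document}
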